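# Generative Modeling via Dithered Quantile Assignment: From Stationarity to Global and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuroSQL trains a generator by alternating regression with an optimal assignment of the data to a latent lattice. Its main guarantee is an $O(T^{-1/2})$ stationarity rate for smooth generators, which bounds neither the objective nor the error of fresh samples. We bound both. Our variant adds a random dither before each assignment and lengthens the regression phases geometrically. Consider a wide one-hidden-layer ReLU generator with any latent dimension $d$, and bounded data of intrinsic dimension at most $k$, where $k\ge\max\{5,2d+1\}$. After $T$ gradient steps and only $O(\log T)$ assignments, the expected squared Wasserstein-2 objective is $O(T^{-2d/((d+3)k)})$, down to the resolution of the lattice. Neither this rate nor the required width depends on the sample size $n$. The same bound holds for the law of fresh samples, and it gives the minimax population rate $n^{-2/k}$ without logarithmic factors or knowledge of $k$. A final run of the original algorithm is stationary in the output weights at a rate polynomially faster than $T^{-1/2}$. For these gradient steps, no assignment rule can raise the exponent of the objective above $2d/((d+3)(k-d))$.

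## 1 Introduction

A generator can be trained without an encoder or a discriminator by repeatedly matching its outputs to the data and regressing on the matched pairs. NeuroSQL (Anonymous, 2027) does this on a fixed lattice of latent quantiles, so that its objective is an empirical squared Wasserstein distance. Its main result, Proposition 2 there, finds a Clarke subgradient of norm $O(T^{-1/2})$ using $T$ gradient steps and $T$ assignments. Chalvidal & Vanden-Eijnden (2026) prove a related $O(1/T)$ bound on the gain from rematching.

These guarantees leave two difficulties. First, a stationary generator can be far from the data. Second, even zero training loss says little about sampling. If consecutive points of a one-dimensional grid receive the targets $-1,1,-1,\dots$, linear interpolation fits them exactly but generates an almost uniform law. A useful analysis must show that training finds an assignment in which nearby quantiles receive nearby observations.

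We prove that a randomized assignment step builds this regularity one scale at a time. The closest precedent is Mérigot et al. (2021), who obtain global error bounds for freely moving, well-spread point clouds and leave parametric generators as future work. Appendix C discusses other work and the ideas we borrow. The contributions are:

- **A regularity estimate for assignments.** For any generator, a dithered assignment produces targets that are regular at a finer latent scale (Proposition 1).
- **A global rate independent of $n$.** For a ReLU network with both layers trained, the objective decays geometrically in the number of assignments and polynomially in the number of gradient steps (Theorem 1).
- **Faster stationarity and minimax sampling error** (Corollaries 1 and 2).
- **Lower bounds.** The theorem fails without the dither, and its exponent is optimal up to the factor $k/(k-d)$ over all assignment rules (Proposition 3).

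## 2 Dithered quantile assignment

### 2.1 Background

Let $X_1,\dots,X_n\in\mathbb R^p$ be the data and $Q_1,\dots,Q_n\in I=[0,1]^d$ the lattice, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. The prior $P_Z$ is uniform on $I$. A Gaussian prior reduces to this case through a fixed input layer applying the normal distribution function to each coordinate.

We write $|\cdot|$ for Euclidean and Frobenius norms and put $\|f\|_n^2=n^{-1}\sum_j|f_j|^2$, where $f_j=f(Q_j)$ if $f$ is a function. A permutation $\pi$ defines targets $Y_j=X_{\pi^{-1}(j)}$. The objectives are
$$\mathcal L(\theta,\pi)=\|G_\theta-Y\|_n^2,\qquad \bar{\mathcal L}(\theta)=\min_\pi\mathcal L(\theta,\pi)=W_2^2(\hat\mu_n,G_{\theta\#}\hat\nu_n).$$

The generator has width $m$ and parameters $\theta=(A,V)$, with $A\in\mathbb R^{p\times m}$ and $V=(w_i,\beta_i)_{i\le m}$:
$$G_\theta(z)=A\Phi_V(z),\qquad \Phi_V(z)=m^{-1/2}\big((\langle w_i,z\rangle+\beta_i)_+\big)_{i\le m}.$$
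Initially $A=0$, each $w_i$ is uniform on the unit sphere, and each $\beta_i$ is uniform on $[-2\sqrt d,2\sqrt d]$, all independently. Let $\Phi_0$ be the initial feature map. The ReLU derivative at zero may be any number in $[0,1]$.

### 2.2 Latent resolution

Let $\rho_n$ be the smallest $\rho$ for which some coupling of $Z\sim P_Z$ and $Q\sim\hat\nu_n$ has $|Z-Q|_\infty\le\rho$ almost surely. Regular grids have $\rho_n=O(n^{-1/d})$. So do Sobol lattices when $n$ is a power of two, because they put equally many points in all dyadic cubes of some side $O(n^{-1/d})$.

For dyadic $h\le1$, let $\mathcal D_h$ partition $I$ into cubic cells of side $h$. Enlarging and shrinking a cell by $\rho_n$ gives
$$h^d/2\le\hat\nu_n(c)\le2h^d\qquad(c\in\mathcal D_h,\ h\ge4d\rho_n).\tag{1}$$
Write $c\sim c'$ if the closures of two cells meet. Write $j\sim_hj'$ if this holds for the cells containing $Q_j$ and $Q_{j'}$.

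### 2.3 Training algorithm

Fix a power of two $b\ge2$. Given a generator $G$, targets $Y$ and a scale $h$, define for $c\in\mathcal D_h$
$$\delta_c=\max\{|G(Q_j)-G(Q_{j'})|_1:\ Q_j,Q_{j'}\in c,\ j\sim_{h/b}j'\},$$
$$\varepsilon^2=\|G-Y\|_n^2+b^2\sum_ch^d\delta_c^2,\qquad\sigma_c=\varepsilon+b\delta_c.$$
Draw one independent vector $\xi_c$ per cell, with density $2^{-p}e^{-|\xi|_1}$, and set
$$y_j=G(Q_j)+\sigma_c\xi_c\qquad(Q_j\in c).$$
The *dithered assignment at scale $h$* returns a rearrangement $Y'$ of the data minimizing $\|Y'-y\|_n$. This is an ordinary linear assignment problem, and any measurable tie-breaking rule is allowed. The dither enters neither regression nor sampling.

> **Algorithm 1: Dithered NeuroSQL**
>
> Start from any permutation $\pi$, and set $\eta=1/(32d)$.
>
> For $r=0,\dots,R$:
> 1. Take $b^{r(d+3)}$ steps $\theta\leftarrow\theta-\eta\nabla_\theta\mathcal L(\theta,\pi)$.
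> 2. If $r<R$, update $\pi$ by dithered assignment at scale $h_r=b^{-r}$.
>
> Return the final parameter $\hat\theta$.

The algorithm uses $R$ assignments and $T=\sum_{r\le R}b^{r(d+3)}\le2b^{R(d+3)}$ gradient steps.

## 3 Theoretical analysis

**Assumption 1 (Data dimension).** *The data lie in a subset $\mathcal X$ of the unit ball that is covered by the images of finitely many $C^2$ maps $[0,1]^k\to\mathbb R^p$, where $k\ge\max\{5,2d+1\}$.*

No density is required, and $k$ is only an upper bound on the dimension. In particular, every dataset in the unit ball qualifies with $k=\max\{p,5,2d+1\}$.

Throughout, $C$ depends only on $(d,p)$ and **never on $b$**, whereas $C'$ may also depend on $(b,k,\mathcal X)$. We put $s=(d+3)/2$. Proofs are in Appendix B.

### 3.1 Global convergence rate

**Theorem 1.** *For all $d,p\ge1$ there are $b$ and $C_0$, depending only on $(d,p)$, with the following property. Let $R\ge0$ and $m\ge C_0T^6$. There is an event $\mathcal E$, determined by the initialization and of probability at least $1-C_0/m$, on which Algorithm 1 satisfies*
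$$\mathbb E\Big[\bar{\mathcal L}(\hat\theta)+W_2^2(\hat\mu_n,G_{\hat\theta\#}P_Z)\Big]\le C'b^{-2dR/k}\le2C'T^{-\gamma},\qquad\gamma=\frac{2d}{(d+3)k}.$$
*The expectation is over the dither. The bound holds simultaneously for all $n$, all data satisfying Assumption 1, all initial permutations, and all lattices with $4d\rho_n\le b^{-R-1}$.*

Since $\bar{\mathcal L}\ge0$, this bounds the gap to the global minimum. The proof tracks the *roughness* of the targets,
$$\omega_h(Y)^2=\frac1{n^2h^d}\sum_{j\sim_hj'}|Y_j-Y_{j'}|^2,$$
and the *oscillation* of the generator,
$$O_h(G)^2=b^2\sum_{c\in\mathcal D_h}h^d\max\{|G(z)-G(z')|^2:\ z\in\bar c,\ z'\in I,\ |z-z'|_\infty\le2h/b\}.$$
Both are seminorms, and $\varepsilon^2\le\|G-Y\|_n^2+p\,O_h(G)^2$.

### 3.2 The two steps of a round

**Proposition 1 (Assignment step).** *Suppose that Assumption 1 holds, that $b$ is large enough in terms of $(d,p)$, and that $h/b\ge4d\rho_n$. For every map $G:I\to\mathbb R^p$ and every rearrangement $Y$ of the data,*
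$$\mathbb E\,\omega_{h/b}(Y')^2\le\frac Cb\big(\varepsilon^2+\omega_h(Y)^2\big)+C'h^{2d/k}.$$

The new targets are subgradients of a convex potential at the dithered outputs. Two close outputs receive distant targets only where this potential bends sharply, and the dither makes such a position unlikely. The potential itself depends on the dither, and the last term pays for that dependence.

**Proposition 2 (Regression step).** *In the setting of Theorem 1, on $\mathcal E$, consider a round with scale $h=h_r$ and targets $Y$. Let $A^-$ and $A^+$ be the output weights before and after its regression phase, and let $G^+$ be the resulting generator. Then*
$$\|G^+-Y\|_n+O_h(G^+)+h^s|A^+|\le C\big(\omega_h(Y)+h^s+h^s|A^-|\big).$$

Regression loses a constant independent of $b$, while assignment gains the factor $1/b$. For large $b$, a full round therefore contracts.

### 3.3 Stationarity and population rates

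**Corollary 1 (Faster stationarity).** *In the setting of Theorem 1, freeze $V$ after Algorithm 1. Take $T$ more steps on $A$, each preceded by an exact, undithered assignment. On $\mathcal E$, the gradients $H_t\in\partial_A\bar{\mathcal L}$ used in these steps satisfy*
$$\mathbb E\min_{0\le t<T}|H_t|\le C'T^{-1/2-\gamma/2}.$$

**Corollary 2 (Minimax rate).** *Let the data be i.i.d. from a law $\mu$ on $\mathcal X$, independent of the initialization, and let $\rho_n=O(n^{-1/d})$. For large $n$, take the largest $R$ allowed by Theorem 1, and $m\ge C_0T^6$. Then $R=O(\log n)$, $T=O(n^{1+3/d})$, and on $\mathcal E$*
$$\mathbb E\,W_2^2(\mu,G_{\hat\theta\#}P_Z)=O(n^{-2/k}).$$

Over laws on a $k$-dimensional cube, every estimator has worst-case squared risk $\Omega(n^{-2/k})$ (Singh & Póczos, 2018). Algorithm 1 attains this order without being given $k$, although its latent dimension is less than $k/2$.

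### 3.4 Lower bounds

**Proposition 3.**

*(a) For every initialization and every lattice with $n\ge2m$, there are data in $[-1,1]$ on which undithered training keeps $\bar{\mathcal L}\ge1/2$ forever, if it starts from the identity permutation and retains it in case of a tie.*

*(b) Let $d<k\le p$, and let the data be a regular grid in a fixed $k$-dimensional cube inside the unit ball. There is $c_0>0$ with the following property. For every $T\ge1$, once $m$, $n$ and $1/\rho_n$ are large enough, on $\mathcal E$, any $T$ gradient steps of size $\eta$ with arbitrary permutations give*
$$\bar{\mathcal L}(\theta_T)\ge c_0\,T^{-\gamma k/(k-d)}.$$

## 4 Conclusion and limitations

A dither in the assignment step yields a global rate for the Wasserstein objective and an optimal rate for the generated distribution, in every latent dimension and with a nonsmooth generator.

The theorem concerns a modified algorithm and a specific architecture. Only Proposition 1 applies to arbitrary generators. The width is large, the hidden weights barely move, and the constants are not optimized. The rates in $T$ stop at the lattice resolution. This can be refined at will by repeating every observation equally often and enlarging the lattice, which leaves $\hat\mu_n$ unchanged. We do not claim that Corollary 2 is optimal when the true data dimension is below $\max\{5,2d+1\}$. Block assignment and the gap between $\gamma$ and $\gamma k/(k-d)$ remain open.

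## References

- Anonymous (2027). Generative model via quantile assignment. ICLR 2027 submission.
- F. Bach (2023). On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459.
- E. M. Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- G. Carlier, A. Delalande, Q. Mérigot (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.
- M. Chalvidal, E. Vanden-Eijnden (2026). Generative couplings via majorization–minimization. arXiv:2612.10032.
- Y. Chen, M. Telgarsky, C. Zhang, B. Bailey, D. Hsu, J. Peng (2019). A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. *ICML*.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- R. G. Douglas (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS* 17.
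- S. Du, X. Zhai, B. Póczos, A. Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- T. Dupont, R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- S. Hundrieser, T. Staudt, A. Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- T. Kohonen (1990). The self-organizing map. *Proc. IEEE* 78.
- L. Lin, Z. Wang, J. Xin, Z. Zhang (2026). On the regularity and generalization of one-step Wasserstein-guided generative models for PDE-induced measures. arXiv:2605.21388.
- Q. Mérigot, F. Santambrogio, C. Sarrazin (2021). Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*.
- S. Singh, B. Póczos (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- J. Weed, F. Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
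- Y. Yang, Z. Li, Y. Wang (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145.
- *Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks* (2026). arXiv:2612.19301.

## A Auxiliary results

Let $\bar Y$ be the array of averages of $Y$ over the cells of $\mathcal D_h$, where $h\ge4d\rho_n$. By (1), each index has at most $Cnh^d$ neighbors. Together with (1) and Jensen's inequality, this gives
$$\omega_h(Y)\le C\|Y\|_n,\qquad\|Y-\bar Y\|_n^2+\sum_{c\sim c'}h^d|\bar Y_c-\bar Y_{c'}|^2\le C\omega_h(Y)^2.\tag{2}$$

**Lemma 1 (Uniform comparison).** *Let $h\ge4d\rho_n$ and $k\ge5$. Let $\mathcal F$ be a class of arrays $f$, where $f_j\in[0,B]$ is a Borel function of $\xi_c$ for the cell $c\ni Q_j$. Suppose that for every $\ell>0$ the class has an $\ell/2$-net in the uniform norm with at most $\exp(\kappa\ell^{-k/2})$ elements. For each $\tau>0$ there is a random variable $\Xi\ge0$ such that*
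$$\mathbb E\Xi\le C\big(\tau^2+h^d(\kappa\tau^{2-k/2}+B^2)\big)$$
*and, simultaneously for all $f\in\mathcal F$,*
$$\|f\|_n^2\le192\,\mathbb E\|f\|_n^2+\Xi,\qquad\mathbb E\|f\|_n^2\le192\|f\|_n^2+\Xi.$$

*Proof.* Put $P_f(\ell)=n^{-1}\#\{j:f_j\ge\ell\}$. For $g$ in the $\ell/2$-net, $Z_g=P_g(\ell)/(2h^d)$ is a sum over cells of independent $[0,1]$-valued variables. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\mathbb Ee^{Z_g-2\mathbb EZ_g}\le1$ and $\mathbb Ee^{\mathbb EZ_g/2-Z_g}\le1$.

Let $\Delta_\ell$ be the maximum of zero and all these exponents over the net. Jensen's inequality gives $\mathbb E\Delta_\ell\le2+\kappa\ell^{-k/2}$. If $g$ is within $\ell/2$ of $f$, then $P_f(2\ell)\le P_g(\ell)\le P_f(\ell/2)$. Thus
$$P_f(2\ell)\le2\mathbb EP_f(\ell/2)+4h^d\Delta_\ell,\qquad\mathbb EP_f(2\ell)\le2P_f(\ell/2)+4h^d\Delta_\ell.$$
Let $\ell$ range over those of $\tau,2\tau,4\tau,\dots$ that are at most $B$. For $x\in[0,B]$,
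$$x^2\le4\tau^2+16\sum_\ell\ell^2\mathbf 1\{x\ge2\ell\},\qquad\sum_\ell\ell^2\mathbf 1\{x\ge\ell/2\}\le6x^2.$$
Both comparisons follow with $\Xi=4\tau^2+64h^d\sum_\ell\ell^2\Delta_\ell$. Since $k\ge5$, summing geometric series bounds $\mathbb E\Xi$. □

Let $K(z,z')=\mathbb E\langle\Phi_0(z),\Phi_0(z')\rangle$, and define
$$\mathcal E=\Big\{\sup_{z,z'\in I}|\langle\Phi_0(z),\Phi_0(z')\rangle-K(z,z')|\le m^{-1/4}\Big\}.$$
The inner product is an average of $m$ independent, bounded, uniformly Lipschitz functions. Hoeffding's inequality on a net gives $\mathbb P(\mathcal E^c)\le Cm^{d/2}e^{-\sqrt m/C}\le C/m$.

**Lemma 2 (Networks and Sobolev functions).** *On $\mathcal E$, the following hold for every probability measure $\lambda$ on $I$, with $H^s=H^s(I;\mathbb R^p)$.*

*(a) Each $A$ admits $f$ with $\|f\|_{H^s}\le C|A|$ and $\|A\Phi_0-f\|_{L^2(\lambda)}\le m^{-1/8}|A|$.*

*(b) Each $f\in H^s$ admits $A$ with $|A|\le C\|f\|_{H^s}$ and $\|A\Phi_0-f\|_{L^2(\lambda)}\le Cm^{-1/8}\|f\|_{H^s}$.*

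*Proof.* It suffices to treat one output coordinate. The reproducing kernel Hilbert space $\mathcal H_K$ equals $H^s$ with an equivalent norm. This is essentially the result of Bach (2023), and we recall an argument.

The space consists of the functions $f(z)=\mathbb E[\alpha(w,\beta)(\langle w,z\rangle+\beta)_+]$, normed by the least $\|\alpha\|_{L^2}$. Up to constants, its squared norm is the least $\mathbb E_w\|g_w\|^2_{H^2(\mathbb R)}$ over representations $f(z)=\mathbb E_wg_w(\langle w,z\rangle)$ on $I$. To pass between the two descriptions, use a smooth cutoff equal to one on $[-\sqrt d,\sqrt d]$ and supported in $(-2\sqrt d,2\sqrt d)$, and the identity $g(t)=\int g''(-\beta)(t+\beta)_+\,d\beta$ for compactly supported $g$.

Apply Fourier inversion to $g_w$. Frequencies $|t|\le1$ contribute a function with controlled derivatives of every order on $I$. The remainder has Fourier transform proportional to $t^{1-d}(\hat g_w(t)+\hat g_{-w}(-t))$ at $tw$, for $t>1$. Since $2s+1-d=4$, polar coordinates give $\|f\|_{H^s}^2\le C\,\mathbb E_w\|g_w\|_{H^2}^2$. Conversely, extend $f\in H^s$ boundedly to $\mathbb R^d$ and take $\hat g_w(t)$ proportional to $|t|^{d-1}\hat f(tw)$. This represents $f$ with $\mathbb E_w\|g_w\|_{H^2}^2\le C\|f\|_{H^s}^2$.

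Now let $J_1:A\mapsto A\Phi_0$ and $J_2:f\mapsto f$ map $\mathbb R^m$ and $\mathcal H_K$ into $L^2(\lambda)$. The operators $J_1J_1^*$ and $J_2J_2^*$ have the two kernels appearing in $\mathcal E$, so $\|J_1J_1^*-J_2J_2^*\|\le m^{-1/4}$. Douglas's lemma (1966) states that $JJ^*\preceq MM^*$ implies $J=MP$ for a contraction $P$. Apply it to $J=J_1$ and $M=[J_2,\ m^{-1/8}\mathrm{Id}]$, and then with the indices exchanged. □

**Lemma 3 (Approximation and inverse estimates).** *Let $b$ be large enough in terms of $d$, and let $h/b\ge4d\rho_n$.*

*(a) If all $|Y_j|\le1$, some $f$ satisfies $\|f-Y\|_n+h^s\|f\|_{H^s}\le C(\omega_h(Y)+h^s)$.*

*(b) For $f\in H^s$ and any $g$ that is constant on each cell of $\mathcal D_h$,*
$$O_h(f)^2\le C\sum_ch^{d+2}\sup_c|\nabla f|^2\le C\big(\|f-g\|_n^2+h^{2s}\|f\|_{H^s}^2\big).$$

*Proof.* (a) Take a smooth partition of unity $(\varphi_c)$ on $I$, with $\varphi_c$ supported in the doubled cube of $c$ and $|\partial^\alpha\varphi_c|\le Ch^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$. Put $f=\sum_c\bar Y_c\varphi_c$, so that $|f|\le1$. On $c$,
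$$f-\bar Y_c=\sum_{c'\sim c}(\bar Y_{c'}-\bar Y_c)\varphi_{c'}.$$
By (2), $\|f-Y\|_n\le C\omega_h(Y)$ and $\|\partial^\alpha f\|_{L^2}\le Ch^{-|\alpha|}\omega_h(Y)$ for $1\le|\alpha|\le\lceil s\rceil$. Interpolation gives $\|\nabla f\|_{H^{s-1}}\le Ch^{-s}\omega_h(Y)$, which proves (a).

(b) Since $s>1+d/2$, the space $H^s$ embeds in $C^1$. The first inequality follows by integrating along segments.

For the second, rescale a cell to the unit cube and call the rescaled function $\tilde f$. The Bramble–Hilbert lemma, also valid for fractional orders (Dupont & Scott, 1980), gives a polynomial $P$ of degree less than $s$ with $\|\tilde f-P\|_{H^s}\le C|\tilde f|_{H^s}$. Here $|\cdot|_{H^s}$ is the top-order seminorm.

By equivalence of norms on polynomials, $\|P-g\|_{C^1}\le C\|P-g\|_\infty$. So $|P-g|$ is at least half its maximum on some dyadic subcube whose side depends only on $d$. For large $b$, (1) shows that this subcube holds a fixed fraction of the cell's lattice points. Thus $\|P-g\|_{C^1}^2$ is at most $C$ times the lattice average of $|P-g|^2$ over the cell. Undoing the scaling,
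$$h^{d+2}\sup_c|\nabla f|^2\le\frac Cn\sum_{Q_j\in c}|f_j-g_j|^2+Ch^{2s}|f|^2_{H^s(c)}.$$
Summing over $c$ proves (b). □

## B Proofs

### B.1 Proof of Proposition 1

**Step 1: Reduction.** By (1), every subcell of side $h/b$ contains a lattice point. Chaining through subcells gives
$$|G(Q_j)-G(Q_{j'})|_1\le b\delta_c\le\sigma_c\qquad(Q_j,Q_{j'}\in c).\tag{3}$$
Since $\bar Y$ is the best cellwise constant approximation to $Y$, it follows that $\|Y-\bar Y\|_n\le3\varepsilon$. Also $\sum_c\hat\nu_n(c)\sigma_c^2\le6\varepsilon^2$, so $\mathbb E\|y-Y\|_n^2\le C\varepsilon^2$. Put $U=Y'-\bar Y$. Optimality gives $\|Y'-y\|_n\le\|Y-y\|_n$, and hence
$$\mathbb E\|U\|_n^2\le C\varepsilon^2.\tag{4}$$

Let $\mathcal J$ be the set of indices that have a $\sim_{h/b}$-neighbor in a different cell of $\mathcal D_h$. Each cell has at most $2db^{d-1}$ boundary subcells. By (1), $\mathcal J$ therefore contains at most a fraction $8d/b$ of the indices in each cell. Only these indices contribute to $\omega_{h/b}(\bar Y)$, and each has at most $Cn(h/b)^d$ neighbors. By (2),
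$$\omega_{h/b}(\bar Y)^2\le\frac Cb\sum_{c\sim c'}h^d|\bar Y_c-\bar Y_{c'}|^2\le\frac Cb\,\omega_h(Y)^2.$$
It remains to prove
$$\mathbb E\,\omega_{h/b}(U)^2\le C\varepsilon^2/b+C'h^{2d/k}.\tag{5}$$
If $\varepsilon\le h^{d/k}$, this follows from (2) and (4). Assume from now on that $\varepsilon>h^{d/k}$.

**Step 2: Second differences control roughness.** Let $\mathcal U$ be the class of functions $u(y)=\max_i(\langle X_i,y\rangle-\psi_i)$ with $\psi\in\mathbb R^n$. They are convex and 1-Lipschitz. Linear programming duality gives $\hat u\in\mathcal U$ with $Y'_j\in\partial\hat u(y_j)$ for all $j$.

Put $t_c=2\sigma_c/b$. For $Q_j\in c$ and $u\in\mathcal U$, define
$$D_j(u)=\Big(\frac{u(y_j+t_ce_l)-u(y_j)}{t_c}\Big)_{l\le p},\qquad S_j(u)=\sum_{l\le p}\frac{u(y_j+t_ce_l)+u(y_j-t_ce_l)-2u(y_j)}{t_c},$$
$$M_j(u)=|D_j(u)-\bar Y_c|,\qquad F_j(u)=S_j(u)+\mathbf 1_{\mathcal J}(j)M_j(u).$$
The last three quantities lie in $[0,C]$. Each coordinate of a subgradient lies between the backward and forward difference quotients. Therefore
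$$\big||U_j|-M_j(\hat u)\big|\le S_j(\hat u).\tag{6}$$

The convex function $v(x)=\hat u(y_j+x)-\hat u(y_j)-\langle Y'_j,x\rangle$ is nonnegative. It is at most $t_cS_j(\hat u)$ at the points $\pm t_ce_l$, and hence on the ball $|x|_1\le t_c$.

Suppose that $j\sim_{h/b}j'$ and both points lie in $c$. Then $x=y_{j'}-y_j$ satisfies $|x|_1\le\delta_c\le t_c/2$, and $U_{j'}-U_j\in\partial v(x)$. The subgradient inequality at $x\pm t_ce_l/2$ gives $|U_{j'}-U_j|_\infty\le2S_j(\hat u)$.

If instead the two neighbors lie in different cells, both belong to $\mathcal J$. Then (6) gives $|U_j-U_{j'}|\le F_j(\hat u)+F_{j'}(\hat u)$. Summing over neighbors, and using (6) once more,
$$\omega_{h/b}(U)\le C\|F(\hat u)\|_n,\qquad\|M(\hat u)\|_n\le\|U\|_n+\|F(\hat u)\|_n.\tag{7}$$

**Step 3: A fixed potential.** Fix $u\in\mathcal U$, a point $Q_j\in c$ and a coordinate $l$. Let
$$a(y)=\frac{u(y+t_ce_l)-u(y)}{t_c}-\bar Y_{c,l}.$$
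The $l$-th summand of $S_j(u)$ is $a(y_j)-a(y_j-t_ce_l)\ge0$. For real $x\ge x'$ we have $(x-x')^2\le2(x|x|-x'|x'|)$. The densities of $y_j$ and $y_j-t_ce_l$ have ratio in $[e^{-2/b},e^{2/b}]$. Consequently,
$$\mathbb E\big(a(y_j)-a(y_j-t_ce_l)\big)^2\le2(e^{2/b}-1)\,\mathbb E\,a(y_j)^2.$$
Summing over coordinates gives $\mathbb ES_j(u)^2\le(C/b)\,\mathbb EM_j(u)^2$.

By (3), the densities of $y_j$ and $y_{j'}$ in one cell have ratio at most $e$. Thus $\mathbb EM_j(u)^2\le e\,\mathbb EM_{j'}(u)^2$. Since $\mathcal J$ occupies at most a fraction $8d/b$ of each cell,
$$\mathsf F(u):=\mathbb E\|F(u)\|_n^2\le\frac Cb\,\mathsf M(u),\qquad\text{where }\mathsf M(u):=\mathbb E\|M(u)\|_n^2.\tag{8}$$

**Step 4: Uniformity over potentials.** Bronshtein's theorem (1976) states that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^k$ have uniform-norm covering numbers $\exp(O(\zeta^{-k/2}))$ at radius $\zeta$.

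For $u\in\mathcal U$, put $\psi(x)=\max_{|y|\le b+1}(\langle x,y\rangle-u(y))$. For $|y|\le b+1$ we have $\langle X_i,y\rangle-u(y)\le\psi(X_i)\le\psi_i$, so
$$u(y)=\max_i\big(\langle X_i,y\rangle-\psi(X_i)\big).\tag{9}$$
Adding a constant to $u$ changes neither $F$ nor $M$, so we normalize $\psi(0)=0$.

The function $\psi$ is a supremum of affine functions with slopes at most $b+1$. For each map $\Gamma$ in Assumption 1, the function $\psi(\Gamma(x))+C'|x|^2$ is therefore convex, bounded and Lipschitz, uniformly in $u$. By Bronshtein's theorem and (9), the normalized class has log covering number at most $C'\zeta^{-k/2}$ on the ball of radius $b+1$.

Let $\chi_j=\mathbf 1\{|y_j|+t_c\le b+1\}$. Since $t_c\ge2\varepsilon/b$, the classes $\{\chi F(u)\}$ and $\{\chi M(u)\}$ satisfy Lemma 1 with $B=C$ and $\kappa=C'\varepsilon^{-k/2}$. Moreover, $\chi_j=0$ implies $|y_j-Y_j|+t_c>b$. Markov's inequality gives $\mathbb E\|1-\chi\|_n^2\le C\varepsilon^2/b^2$.

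Apply Lemma 1 to both classes with $\tau=\varepsilon/b$. Let $\Xi$ be the sum of the two remainders and $C(\|1-\chi\|_n^2+\mathbb E\|1-\chi\|_n^2)$. Then, simultaneously for all $u\in\mathcal U$,
$$\|F(u)\|_n^2\le192\,\mathsf F(u)+\Xi,\qquad\mathsf M(u)\le192\|M(u)\|_n^2+\Xi.\tag{10}$$
Because $\varepsilon>h^{d/k}$,
$$\mathbb E\Xi\le C\varepsilon^2/b^2+C'h^d(\varepsilon^{2-k}+1)\le C\varepsilon^2/b^2+C'h^{2d/k}.$$

**Step 5: Absorption.** Evaluate (8) and (10) at $\hat u$ and use (7):
$$\|F(\hat u)\|_n^2\le\frac Cb\big(\|U\|_n^2+\|F(\hat u)\|_n^2\big)+C\,\Xi.$$
For $b\ge2C$, the term in $F$ on the right can be absorbed on the left. Together with (4) and (7), this proves (5). □

### B.2 Proof of Proposition 2

Choose $C_0\ge b^8$ sufficiently large. Since $h^{-2s}\le T$,
$$b\,m^{-1/8}\le h^s,\qquad b\,T^5/m\le h^s.\tag{11}$$

**Step 1: The hidden layer moves little.** Suppose that $\sup_I|\Phi_{V_t}|\le4\sqrt d$ up to the current step. Initially this supremum is at most $3\sqrt d$. The update of the output weights is
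$$A_{t+1}=A_t(\mathrm{Id}-2\eta\Sigma_t)+\frac{2\eta}n\sum_jY_j\Phi_{V_t}(Q_j)^\top,\qquad\Sigma_t=\frac1n\sum_j\Phi_{V_t}(Q_j)\Phi_{V_t}(Q_j)^\top.$$
Here $0\preceq2\eta\Sigma_t\preceq\mathrm{Id}$, so $|A_{t+1}|\le|A_t|+1$ and $|A_t|\le T$. The chain rule gives
$$|\nabla_V\mathcal L|\le Cm^{-1/2}|A_t|(1+|A_t|)\le CT^2m^{-1/2}.$$
Hence $|V_t-V_0|\le CT^3m^{-1/2}$ through the next step, and
$$\sup_I|\Phi_{V_t}-\Phi_0|\le CT^3/m\le1.\tag{12}$$
This closes the induction for all $t\le T$, whatever permutations are used.

Let $A^\circ$ result from $N=h^{-2s}$ gradient steps on $L^\circ(A)=\|A\Phi_0-Y\|_n^2$, started at $A^-$. These steps are nonexpansive maps. At the actual iterates, they differ from the actual updates by at most $CT^4/m$. Therefore
$$|A^+-A^\circ|+\sup_I|G^+-A^\circ\Phi_0|\le CT^5/m.$$
Since $O_h(g)\le2b\sup_I|g|$, (11) reduces the claim to the same bound for $A^\circ$ and $G^\circ=A^\circ\Phi_0$.

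**Step 2: Loss and weights.** For a convex function $L$ with $1/\eta$-Lipschitz gradient, a gradient step $A\mapsto A'$ satisfies, for every $A^*$,
$$2\eta\big(L(A')-L(A^*)\big)\le|A-A^*|^2-|A'-A^*|^2.\tag{13}$$
Summing this inequality and using the monotonicity of $L^\circ$ along the steps gives
$$L^\circ(A^\circ)+\frac{|A^\circ-A^*|^2}{2\eta N}\le L^\circ(A^*)+\frac{|A^--A^*|^2}{2\eta N}.$$
Lemma 3(a), Lemma 2(b) and (11) supply $A^*$ with $\sqrt{L^\circ(A^*)}+h^s|A^*|\le C(\omega_h(Y)+h^s)$. Thus
$$\|G^\circ-Y\|_n+h^s|A^\circ|\le C\big(\omega_h(Y)+h^s+h^s|A^-|\big).\tag{14}$$

**Step 3: Oscillation.** Choose pairs $(z_c,z'_c)$ attaining the maxima in $O_h(G^\circ)$. Apply Lemma 2(a) to $A^\circ$ with
$$\lambda=\tfrac12\hat\nu_n+\tfrac14\sum_ch^d(\delta_{z_c}+\delta_{z'_c}),$$
where $\delta_z$ is the point mass at $z$. By (11), the resulting $f$ satisfies
$$\|f\|_{H^s}\le C|A^\circ|,\qquad\|f-G^\circ\|_n\le Ch^s|A^\circ|,\qquad O_h(G^\circ)\le O_h(f)+Ch^s|A^\circ|.$$
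Lemma 3(b) with $g=\bar Y$, together with (2), now gives
$$O_h(G^\circ)\le C\big(\|G^\circ-Y\|_n+\omega_h(Y)+h^s|A^\circ|\big).$$
Combining this with (14) completes the proof. □

### B.3 Proof of Theorem 1

Let $Y^r$ and $A_r^-$ be the targets and output weights at the start of round $r$. Put
$$E_r=\omega_{h_r}(Y^r)^2+h_r^{2s}(1+|A_r^-|^2).$$
By (2), $E_0\le C$. Proposition 2 shows that round $r$ has $\varepsilon^2\le CE_r$, and that
$$h_{r+1}^{2s}(1+|A_{r+1}^-|^2)\le Cb^{-2s}E_r.$$
Apply Proposition 1 conditionally on the earlier dithers. For a constant $C_1$ depending only on $(d,p)$,
$$\mathbb EE_{r+1}\le\frac{C_1}b\,\mathbb EE_r+C'b^{-2dr/k}.$$

Fix $b$ large enough for Proposition 1 and Lemma 3, and such that $b^{1/(2d+1)}\ge2C_1$. This choice does not involve $k$ or $\mathcal X$. Since $k\ge2d+1$, we have $C_1/b\le\frac12b^{-2d/k}$. The numbers $x_r=b^{2dr/k}\mathbb EE_r$ then satisfy $x_{r+1}\le x_r/2+C'$. Hence $\mathbb EE_R\le C'b^{-2dR/k}$.

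By Proposition 2, $\bar{\mathcal L}(\hat\theta)\le\|G_{\hat\theta}-Y^R\|_n^2\le CE_R$. The coupling defining $\rho_n$ moves points by at most $h_R/b$ in each coordinate, so
$$W_2(\hat\mu_n,G_{\hat\theta\#}P_Z)\le\|G_{\hat\theta}-Y^R\|_n+O_{h_R}(G_{\hat\theta})/b\le C\sqrt{E_R}.$$
Finally, $T\le2b^{R(d+3)}$ gives $b^{-2dR/k}\le2T^{-\gamma}$. □

### B.4 Proofs of the corollaries

*Corollary 1.* By (12), every $\mathcal L(\cdot,\pi)$ has a $1/\eta$-Lipschitz gradient in $A$. As in Anonymous (2027), the descent lemma and exact reassignment decrease $\bar{\mathcal L}$ by at least $\eta|H_t|^2/2$ per step. Thus $\min_t|H_t|^2\le2\bar{\mathcal L}(\hat\theta)/(\eta T)$. Theorem 1 and Jensen's inequality give the claim. □

*Corollary 2.* A volume comparison gives $\rho_n\ge n^{-1/d}/2$, so the maximal $R$ has $b^{-R}\asymp n^{-1/d}$. This yields the bounds on $R$ and $T$, and Theorem 1 gives $\mathbb EW_2^2(\hat\mu_n,G_{\hat\theta\#}P_Z)=O(n^{-2/k})$.

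For a law on a bounded set with covering numbers $O(\zeta^{-k})$ and $k>4$, one has $\mathbb EW_2^2(\mu,\hat\mu_n)=O(n^{-2/k})$ (Weed & Bach, 2019). Assumption 1 implies this covering bound. The triangle inequality finishes the proof. □

### B.5 Proof of Proposition 3

(a) The polytope $\{Y\in[-1,1]^n:\sum_jY_j\Phi_0(Q_j)=0\}$ is nonempty and has $m$ equality constraints. It therefore has a vertex with at least $n-m$ coordinates equal to $\pm1$. Take this vertex as the data. At $A=0$ all permutations tie, and the identity has zero gradient in both layers. The iterates never move, and $\bar{\mathcal L}=\|Y\|_n^2\ge1/2$.

(b) Apply (13) at each step, with the current features and targets and with $A^*=0$. This gives $|A_{t+1}|^2\le|A_t|^2+2\eta$, so $|A_T|^2\le T$. We may assume $\bar{\mathcal L}(\theta_T)\le1$, and then $\|G_{\theta_T}\|_n\le2$.

By (12) and Lemma 2(a), there is $f$ with $\|f\|_{H^s}\le C\sqrt T$ and $\|f-G_{\theta_T}\|_n=o(1)$. Here and below, $o(1)$ refers to $m,n\to\infty$ with $T$ fixed, uniformly over the permutations. Take dyadic $h\asymp T^{-1/(2s)}$. For small $\rho_n$, Lemma 3(b) with $g=0$ gives
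$$\sum_ch^{d+2}\sup_c|\nabla f|^2\le C.$$

For dyadic $t\le1$, replace $f$ on each cell of side $th$ by its value at the center. This changes $f$ by at most $Ct$ in $\|\cdot\|_n$ and leaves at most $(th)^{-d}$ distinct outputs.

By a volume comparison, a measure with at most $N$ atoms is at $W_2$-distance at least $c_1N^{-1/k}$ from the uniform law on the data cube, for some $c_1>0$. The data grid converges to that law. Hence
$$\bar{\mathcal L}(\theta_T)^{1/2}\ge c_1(th)^{d/k}-Ct-o(1).$$
Choose dyadic $t$ within a factor two of $c_2h^{d/(k-d)}$, where $c_2$ is a small constant. Since $d/k<1$, the first term dominates the second. For large $m$ and $n$, the right side is therefore at least a constant times $h^{d/(k-d)}$. Squaring proves the claim. □

## C Extended related work

**Optimization of Wasserstein generators.** Chen et al. (2019) alternate transport and regression, and prove convergence under a progress assumption on each regression. Mérigot et al. (2021) prove a modified Polyak–Łojasiewicz inequality for separated point clouds and analyze one Lloyd step from a random cloud. Their observation that spread-out points have small transport cells motivates the dither. A generator also needs regularity in the latent variable, which is what Proposition 1 supplies. Interpolation arguments such as that of Du et al. (2019) have widths and rates that depend on $n$, and do not by themselves control outputs between lattice points.

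**Approximation and statistical guarantees.** Yang et al. (2022) construct ReLU generators that approximate high-dimensional laws from low-dimensional noise, without analyzing training. Lin et al. (2026) prove $W_2$ risk bounds for one-step generators in which the optimization error remains a separate term. A guarantee for gradient-trained flow matching, a multistep sampler, appears in arXiv:2612.19301, with the sharp worst-case sample rate in the ambient dimension.

**Borrowed techniques.** Step 3 of Appendix B.1 is related to the bounds of Carlier et al. (2024) on the set where a convex function is nearly singular. Step 4 uses the idea of Hundrieser et al. (2024) of measuring the entropy of transport potentials on the lower-dimensional side. Lemma 1 is a standard peeling argument, and the control of the hidden layer is an instance of lazy training (Chizat et al., 2019). Organizing a latent lattice from coarse to fine scales goes back to self-organizing maps (Kohonen, 1990).
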